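\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\ZZ}{\mathcal{Z}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Heterogeneous multi-target detection: the exact number of signals determined by three autocorrelations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-target detection, copies of $K$ unknown signals of length $L$ are scattered through one long noisy measurement. Bendory, Boumal, Leeb, Levin and Singer proved that the first three autocorrelations of the measurement determine a single generic signal, its density and the noise level. They conjectured that about $L/2$ signals can be determined.

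We prove this conjecture and find the exact threshold. For every $L\geq3$, three autocorrelations determine $K$ generic signals, their generic densities and the noise level if and only if $K\leq(L+1)/2$. The uniqueness is global, and it holds both for well-separated and for Poisson-distributed occurrences. For a single signal, we remove the genericity assumption altogether. We also give a polynomial-time algorithm, based on linear algebra, that recovers about $\sqrt{L/2}$ generic signals from exact autocorrelations. This is the order of growth previously observed in experiments with nonconvex optimization.
\end{abstract}

\section{Introduction}

We study how many different signals can be extracted from a measurement in which they occur repeatedly, at unknown positions and without labels. The model, due to~\cite{mtd}, is
\begin{equation}\label{eq:model}
y=\sum_{k=1}^K s_k\ast x_k+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_N).
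\end{equation}
Here $x_1,\ldots,x_K\in\R^L$ are the targets, $\ast$ is linear convolution, and $s_k[i]$ is the number of copies of $x_k$ that begin at position $i$. The \emph{density} $\gamma_k$ of $x_k$ is the limit of $\frac LN\sum_i s_k[i]$ as $N\to\infty$. The problem is \emph{homogeneous} if $K=1$ and \emph{heterogeneous} otherwise. It is an abstraction of cryo-electron microscopy (cryo-EM) for molecules that are too small to be located in the micrograph.

When $\sigma$ is large, the copies can be neither found nor sorted. The autocorrelations of $y$ can still be estimated if $N$ is large enough, but the variance of an estimate of order $q$ grows like $\sigma^{2q}/N$. One therefore wants to stop at order three, the lowest order that determines even one generic signal. These autocorrelations are sums of contributions from all the targets, and the question is when the sums can be taken apart.

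\subsection*{Models for the locations}

We work with the two models of~\cite{mtd}.

\paragraph{The well-separated model.} Any two copies begin at least $2L-1$ positions apart. The locations are otherwise arbitrary.

\paragraph{The Poisson model.} The counts $s_k[i]$ are independent Poisson variables with means $\gamma_k/L$. Copies may overlap.

\subsection*{Contributions}

The guarantees of~\cite{mtd} concern $K=1$. In both models, three autocorrelations determine a generic signal together with its density $\gamma$ and the noise level. In the well-separated model, genericity may be replaced by the assumptions that the mean is nonzero and $\gamma>1/4$. For $K\geq2$, Section~4.3 of that paper bounds $K$ by roughly $L/2$ through a count of equations, and conjectures that this many signals can be estimated. Its experiments recover up to about $\sqrt L$ signals.

We prove the following for both models and every $L\geq3$, with the densities and the noise level unknown.
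\begin{enumerate}
\item A generic mixture is determined uniquely if $K\leq(L+1)/2$ (Theorem~\ref{thm:main}). This is the main result.
\item This fails for every larger $K$, even if $\sigma$ is known (Proposition~\ref{prop:limits}).
\item For $K=1$, every nonzero signal is determined up to translation, at every density (Proposition~\ref{prop:hom}).
\item If $K\geq2$ and $L\geq2K^2+2K+1$, generic signals with arbitrary positive densities can be computed by solving linear systems and one eigenvalue problem (Theorem~\ref{thm:alg}).
\end{enumerate}
The main result also gives the optimal order of $K$ for images and volumes (Corollary~\ref{cor:dim}). None of the proofs relies on computer calculations.

\section{Connection with earlier work}

Later work on multi-target detection has treated arbitrary spacing~\cite{lan}, rotations~\cite{rot}, sample complexity~\cite{note} and signals on a continuum~\cite{little}. These papers deal with one target. For several targets, the survey~\cite{survey} points to numerical evidence. We know of no earlier uniqueness theorem for~\eqref{eq:model} with a number of generic signals proportional to $L$.

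More is known about heterogeneous \emph{multi-reference alignment}, in which each observation is a noisy cyclic shift of one of $K$ signals. There, a parameter count limits three moments to about $L/6$ signals. This bound was conjectured to be tight, and has been checked by computer for bounded $L$~\cite{boumal,bandeira,superres}. Efficient algorithms are known for order $L$ signals from the fifth moment~\cite{perry}, and for order $\sqrt L$ random signals, up to logarithmic factors, from the third~\cite{wein}. Our threshold is three times the cyclic one. Our arguments rest on a feature that cyclic signals lack: a target has two ends, and the autocorrelations at the longest shifts have very few terms.

The Poisson model is also a linear system with $K$ independent inputs and one output. Fernandes, Comon and Favier~\cite{fcf} identify such systems from fourth-order cumulants by treating successively shorter channels. Our signals all have the same length, but we use signals of nested lengths, in the same spirit, as a special configuration at which ranks can be computed.

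Several other ideas are borrowed. The passage from ranks to global uniqueness adapts the tangential contact criterion of Chiantini and Ottaviani~\cite{co}, in the Hessian form of~\cite{cov}, and the trisecant lemma (see~\cite{cc}). We prove the version we need, because the unknown noise level enters our equations nonlinearly. The criterion of Massarenti and Mella~\cite{mm} needs enough equations for $K+1$ components, so it cannot reach our threshold. Our induction is a specialization argument of the kind used by Alexander and Hirschowitz~\cite{ah}. The algorithm uses the intersection of shifted subspaces from blind equalization~\cite{vtp}, followed by Jennrich's diagonalization (see~\cite{lra}).

\section{Autocorrelation analysis}\label{sec:ac}

Throughout, $n=L-1$, indices start at zero, and $e_0,e_1,\ldots$ are the standard basis vectors. For $x\in\R^L$ and $0\leq j\leq\ell\leq n$, define
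\begin{gather*}
A^1(x)=\sum_{i=0}^{n}x[i],\qquad
A^2_\ell(x)=\sum_{i=0}^{n-\ell}x[i]x[i+\ell],\\
A^3_{j,\ell}(x)=\sum_{i=0}^{n-\ell}x[i]x[i+j]x[i+\ell].
\end{gather*}
We call $\ell$ the \emph{lag}. Up to symmetry, these are all the autocorrelations of $x$ of order at most three. We collect them in a vector $\phi(x)\in\R^M$, where
\[
M=1+L+\frac{L(L+1)}2=\frac{(L+1)(L+2)}2 .
\]
With $\beta_k=\gamma_k/L$, the mixed autocorrelations are
\[
m=(m^1,m^2,m^3)=\sum_{k=1}^K\beta_k\phi(x_k).
\]
The data are $a_y^1$, $a_y^2[\ell]$ and $a_y^3[j,\ell]$ for $0\leq j\leq\ell\leq n$. These are the limits, as $N\to\infty$, of the averages over $i$ of $y[i]$, $y[i]y[i+\ell]$ and $y[i]y[i+j]y[i+\ell]$. We recall their values from~\cite[Section~3]{mtd}. Let $\delta$ be the Kronecker delta at zero, and put $\Delta_{j,\ell}=\delta[j]+\delta[\ell]+\delta[\ell-j]$.

\subsection{The well-separated model}

In this model,
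\begin{equation}\label{eq:ws}
a_y^1=m^1,\qquad a_y^2[\ell]=m^2_\ell+\sigma^2\delta[\ell],\qquad
a_y^3[j,\ell]=m^3_{j,\ell}+\sigma^2m^1\Delta_{j,\ell}.
\end{equation}

\subsection{The Poisson model}

Here it is convenient to pass to cumulants, which is an invertible change of the data. We have $a_y^1=m^1$ and
\begin{equation}\label{eq:poisson}
\begin{split}
\kappa[\ell]:=a_y^2[\ell]-(a_y^1)^2&=m^2_\ell+\sigma^2\delta[\ell],\\
a_y^3[j,\ell]-(a_y^1)^3-a_y^1\big(\kappa[j]+\kappa[\ell]+\kappa[\ell-j]\big)&=m^3_{j,\ell}.
\end{split}
\end{equation}

\subsection{A common form}

Write $\tau=\sigma^2$ and $\theta=(x_1,\ldots,x_K,\beta_1,\ldots,\beta_K,\tau)\in\R^P$, where $P=K(L+1)+1$. By~\eqref{eq:ws} and~\eqref{eq:poisson}, the data are equivalent to
\begin{equation}\label{eq:Psi}
\Psi(\theta)=\sum_{k=1}^K\beta_k\phi(x_k)+\tau\,\nu(\eta m^1),\qquad
\nu(\mu)=(0,\delta,\mu\Delta)\in\R^M,
\end{equation}
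where $\eta=1$ in the well-separated model and $\eta=0$ in the Poisson model. We regard $\Psi$ as a polynomial map on all of $\R^P$. The entries $m^1$, $m^2_\ell$ with $\ell>0$, and $m^3_{j,\ell}$ with $0<j<\ell$ can be read from $\Psi(\theta)$ without knowing $\sigma$.

\section{Theory}

A property holds for \emph{generic} parameters if it holds outside the zero set of a nonzero polynomial, and hence almost everywhere. A \emph{relabeling} of $\theta$ is a permutation of the pairs $(x_k,\beta_k)$. We treat one signal first, then mixtures and their limits, and finally higher dimensions.

\subsection{Guarantees for the homogeneous case}

The following lemma says that a change of signal cannot be compensated by changes of density and noise level. It is also the last step in the proof of the main theorem.

\begin{lem}\label{lem:one}
Let $L\geq3$ and $x,x'\in\R^L$ with $x[0]x[n]\neq0$. Suppose that $\phi(x')=b\phi(x)+c\nu(\mu)$ for real numbers $b\neq0$, $c$ and $\mu$. Then $x'=x$, $b=1$ and $c=0$.
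\end{lem}

A signal that begins or ends with a zero can be translated inside its window without changing $\phi$. This turns out to be the only ambiguity.

\begin{proposition}\label{prop:hom}
Let $L\geq3$ and $K=1$. In either model, for every $x\neq0$, $\gamma>0$ and $\sigma\geq0$, the autocorrelations $a_y^1,a_y^2,a_y^3$ determine $\gamma$ and $\sigma$, and they determine $x$ up to translation.
\end{proposition}

Both statements are proved in Appendix~\ref{app:hom}.

\subsection{Guarantees for the heterogeneous case}

\begin{thm}\label{thm:main}
Let $L\geq3$ and $K\leq(L+1)/2$. In either model, for generic $(x_1,\ldots,x_K,\gamma_1,\ldots,\gamma_K)$ and every $\sigma\geq0$, the autocorrelations $a_y^1,a_y^2,a_y^3$ determine the signals, the densities and the noise level. Precisely, every $\theta'\in\R^P$ with $\Psi(\theta')=\Psi(\theta)$ is a relabeling of $\theta$.
\end{thm}

Nothing is assumed about the competitor $\theta'$. Some of its densities may vanish, so no mixture of fewer signals fits the data either.

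The proof rests on an interpolation property of autocorrelations. Let $\PP_L$ be the space of polynomials on $\R^L$ spanned by the coordinates of $\phi$. Let $\PP_L^\circ$ be the span of all coordinates except $A^2_0$. The \emph{jet} of a polynomial $p$ at $x$ is $(p(x),\nabla p(x))\in\R^{L+1}$. Let $\QQ$ be one of these two spaces, and let $\ZZ\subset\QQ$ consist of the polynomials with zero jet at each of $x_1,\ldots,x_K$. We call the tuple $(x_1,\ldots,x_K)$
\begin{itemize}
\item \emph{regular} for $\QQ$ if any $K$ jets at these points are attained by some $p\in\QQ$;
\item \emph{rigid} for $\QQ$ if it is regular and the Hessians $\nabla^2p(x_1)$, $p\in\ZZ$, have no common nonzero null vector.
\end{itemize}
Regularity is a Jacobian condition and gives local uniqueness. Rigidity is what will exclude distant solutions.

\begin{proposition}\label{prop:rigid}
Let $L\geq2$.
\begin{enumerate}
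\item[(a)] If $2K\leq L+1$, some $K$-tuple is rigid for $\PP_L^\circ$.
\item[(b)] If $2K=L+2$, some $K$-tuple with $x_1[n]=0$ is regular for $\PP_L$, and so is some $K$-tuple with $x_1[0]=0$.
\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:rigid}, passes from $(K,L)$ to $(K+1,L+2)$. We pad the old signals with a zero at each end and add one signal of full length. Two new lags become available. The longer one accounts for the new signal, and the shorter one for the $2K$ new entries of the old signals. Appendix~\ref{app:main} derives Theorem~\ref{thm:main} from part~(a).

\subsection{Limitations of the heterogeneous case}

Theorem~\ref{thm:main} cannot be extended by even one signal. The proof of the next result is in Appendix~\ref{app:limits}.

\begin{proposition}\label{prop:limits}
Let $L\geq3$ and $K>(L+1)/2$, and consider either model with positive densities and $\sigma>0$.
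\begin{enumerate}
\item[(a)] If $\sigma$ is unknown, or if $2K>L+2$, then a generic parameter shares its autocorrelations with infinitely many others.
\item[(b)] If $\sigma$ is known and $2K=L+2$, then a generic parameter shares its autocorrelations with only finitely many others. However, on a nonempty open set of parameters these are not all relabelings.
\end{enumerate}
\end{proposition}

For unknown $\sigma$, the upper bound stated in~\cite{mtd} is slightly below $(L+1)/2$. There is no conflict: that bound discards the entries affected by noise, and Theorem~\ref{thm:main} uses them.

\subsection{Higher dimensions}

Let the targets be arrays on the cube $\{0,\ldots,n\}^d$. The data again have the form~\eqref{eq:Psi}, now indexed by the shifts $j,\ell\in\mathbb Z^d$ for which $\{0,j,\ell\}$ fits in a translate of the cube. For fixed $d$ there are $O(L^{2d})$ such entries, so at most $O(L^d)$ generic targets can be determined. This order is attained.

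\begin{corollary}\label{cor:dim}
In dimension $d$, the conclusion of Theorem~\ref{thm:main} holds whenever $L^d\geq3$ and $K\leq(L^d+1)/2$.
\end{corollary}

\begin{proof}
The additive map $\iota(i)=i_1+Li_2+\cdots+L^{d-1}i_d$ sends the cube bijectively onto $\{0,\ldots,n'\}$, where $n'=L^d-1$. It flattens each array into a vector of length $L^d$. Sum the data over all shifts with given images under $\iota$. The result is~\eqref{eq:Psi} for the flattened signals, with $\Delta$ replaced by a fixed array $\Delta'$. We have $\Delta'_{j,\ell}=0$ for $0<j<\ell$, and $\Delta'_{0,\ell}\geq1$ for all $\ell$. Also $\Delta'_{0,n'}=\Delta'_{n',n'}=1$, because only the shift $(n,\ldots,n)$ is mapped to $n'$. The proofs of Lemma~\ref{lem:one} and Theorem~\ref{thm:main} use no other property of $\Delta$.
\end{proof}

\section{An algorithm for the heterogeneous case}\label{sec:alg}

Theorem~\ref{thm:main} does not say how to find the signals. We now show that linear algebra suffices for $K$ up to about $\sqrt{L/2}$. The reason is that a slice of $m^3$ at a long lag is a combination of a few shifted copies of the targets.

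Let $K\geq2$ be known, and put $D=2K-2$ and $T=n-1-D$. Denote by $\tilde x=(x[1],\ldots,x[n-1])$ the interior of $x$, with its indices retained. For $0\leq a\leq D$, define the window
\[
w_a(x)=(x[a+1],\ldots,x[a+T]).
\]
It depends only on $\tilde x$, so we apply $w_a$ to interiors as well. For $0\leq a\leq c\leq D$, define $r_{a,c}\in\R^T$ by
\[
r_{a,c}[t]=m^3_{a+t,\;n-c+a},\qquad t=1,\ldots,T.
\]
These entries are observable, since $0<a+t<n-c+a$. Expanding the definition of $A^3$ gives
\begin{equation}\label{eq:slices}
r_{a,c}=\sum_{k=1}^K\sum_{b=a}^{c}\beta_k\,x_k[b-a]\,x_k[n-c+b]\;w_b(x_k).
\end{equation}
Our choice of $D$ makes the number of vectors $r_{a,c}$ equal to the number of windows $w_b(x_k)$, namely $K(D+1)$. The algorithm is as follows.

\begin{enumerate}
\item Compute $E=\spn\{r_{a,c}:0\leq a\leq c\leq D\}$.
\item Compute the space $V$ of all $u=(u[1],\ldots,u[n-1])$ with $w_a(u)\in E$ for $a=0,\ldots,D$.
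\item For $c=0,\ldots,K$, solve $r_{0,c}=\sum_{i=0}^{c}w_i(v_{i,c-i})$ for vectors $v_{i,c-i}\in V$.
\item Find the eigenpairs $(\rho_k,u_k)$ of the linear map on $V$ that sends $v_{i,0}$ to $v_{i,1}$ for $0\leq i<K$. Normalize so that $u_k[1]=1$, expand $v_{i,0}=\sum_k\xi_{ik}u_k$, and set
\[
z_k=\big(\xi_{0k}/\xi_{1k},\ u_k,\ u_k[n-1]/\rho_k\big)\in\R^L .
\]
\item Solve $m^2_\ell=\sum_k\alpha_kA^2_\ell(z_k)$, $1\leq\ell\leq n$, for $\alpha_1,\ldots,\alpha_K$. Return
\[
x_k=\frac{\xi_{1k}}{\alpha_kz_k[n]}\,z_k,\qquad \gamma_k=\frac{L\alpha_k}{x_k[1]^2},
\]
and obtain $\sigma^2$ by subtracting $\sum_k\alpha_kA^2_0(z_k)$ from the observed value of $m^2_0+\sigma^2$.
\end{enumerate}

\begin{thm}\label{thm:alg}
Let $K\geq2$ and $L\geq2K^2+2K+1$. For generic $x_1,\ldots,x_K$, the following holds in either model, for all positive densities and all $\sigma\geq0$. Given the exact autocorrelations, the algorithm returns the true parameters up to relabeling. It uses one $K\times K$ eigendecomposition and a number of arithmetic operations polynomial in $L$.
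\end{thm}

Appendix~\ref{app:alg} gives the proof, with explicit genericity conditions.

\section{Summary}

Three autocorrelations determine a generic mixture of $\lfloor(L+1)/2\rfloor$ signals of length $L$, and no more. Up to this threshold, heterogeneity does not raise the order of the statistics needed for uniqueness, and the threshold is the same whether or not the noise level is known.

Several questions remain. Theorem~\ref{thm:main} takes the densities to be generic, whereas Proposition~\ref{prop:hom} and Theorem~\ref{thm:alg} allow any positive densities. All our results concern exact autocorrelations, and we have not studied conditioning. The algorithm reaches the order $\sqrt L$ seen in~\cite{mtd}, with a smaller constant. That paper suggests a statistical-computational gap between $\sqrt L$ and $L/2$. We have shown that the signals are determined throughout this range, but whether they can be computed efficiently there is open. So are the sharp constant for $d\geq2$ and the extension to the rotations and projections of cryo-EM.

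\appendix

\section{Proofs of Lemma~\ref{lem:one} and Proposition~\ref{prop:hom}}\label{app:hom}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
The coordinate $A^2_n$ gives $x'[0]x'[n]=bx[0]x[n]\neq0$. Dividing the equations for $A^3_{j,n}$ by this number yields
\[
x'=x+t(e_0+e_n),\qquad t=\frac{c\mu}{x'[0]x'[n]} .
\]
If $t=0$, then $x'=x$, so $b=1$ and $c=0$. Suppose that $t\neq0$. Then both numbers
\[
p=x'[0]-bx[0]=-\frac{t\,x'[0]}{x[n]},\qquad
q=x'[n]-bx[n]=-\frac{t\,x'[n]}{x[0]}
\]
are nonzero. Since $n\geq2$, the coordinate $A^2_{n-1}$ gives
\begin{equation}\label{eq:pq}
p\,x[n-1]+q\,x[1]=0.
\end{equation}
If $x[1]=0$, then $x[n-1]=0$, and $A^3_{0,n-1}$ vanishes at both $x$ and $x'$. As $\Delta_{0,n-1}\neq0$, this forces $c\mu=0$, contrary to $t\neq0$. Hence $x[1]\neq0$.

For $0<j<n-1$, the coordinate $A^3_{j,n-1}$ gives
\[
p\,x[n-1]\,x[j]+q\,x[1]\,x[j+1]=0,
\]
so $x[j]=x[j+1]$ by~\eqref{eq:pq}. Thus all interior entries equal $x[1]$, and~\eqref{eq:pq} becomes $p+q=0$. The coordinate $A^1$ reads $p+q+(1-b)(n-1)x[1]=0$, so $b=1$. But then $p=q=t$, which contradicts $p+q=0$.
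\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hom}]
Let $\Psi(x',\beta',\tau')=\Psi(x,\beta,\tau)$ with $\beta,\beta'>0$. The two parameters have the same $m^1$. If $x[0]x[n]\neq0$, apply Lemma~\ref{lem:one} with $b=\beta/\beta'$ and $c=(\tau-\tau')/\beta'$.

Otherwise $m^2_n=0$, so $x'[0]x'[n]=0$ as well. The third-order entry $(0,n)$ of $\Psi$ then gives $\tau\eta m^1=\tau'\eta m^1$. Hence the two parameters have the same $m^3$.

Suppose that $m^2_\ell\neq0$ for some $\ell\geq1$, and take the largest such $\ell$. For both signals, it is the distance between the first and last nonzero entries. As in~\cite[Proposition~4.1]{mtd}, the entries in that range are $m^3_{j,\ell}/m^2_\ell$, $0\leq j\leq\ell$. If there is no such $\ell$, the signals are multiples of basis vectors, with coefficients $h\neq0$ and $h'$. Then $\beta h=\beta'h'$ and $\beta h^3=\beta'h'^3$, and positivity of $\beta,\beta'$ gives $h=h'$. In both cases $x'$ is a translate of $x$. It follows that $\beta'=\beta$, and then that $\tau'=\tau$.
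\end{proof}

\section{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

\subsection{Two observations}

First, regularity and rigidity are rank conditions. Identify $\PP_L$ with the dual of $\R^M$, so that $\PP_L^\circ$ is the annihilator of $\nu(0)$. Let $J$ be the matrix with columns $\phi(x_k)$ and $\partial_i\phi(x_k)$ for all $k$ and $i$, together with $\nu(0)$ if $\QQ=\PP_L^\circ$. The tuple is regular exactly when $J$ is injective, and $\ZZ$ is the annihilator of the range of $J$. Hence the tuple is rigid exactly when the linear map
\begin{equation}\label{eq:rank}
(v,\zeta_0,\ldots,\zeta_n)\longmapsto\big(d^2\phi(x_1)(v,e_i)-J\zeta_i\big)_{i=0}^n
\end{equation}
is injective. The entries of both matrices are polynomials in the signals. So each property holds generically as soon as it holds for one tuple.

Second, the coordinates of lag $n$ span the polynomials $x[0]x[n]f(x)$ with $f$ affine. These lie in $\PP_L^\circ$. They have zero jet at any point with $x[0]=x[n]=0$. At a point $z$ with $z[0]z[n]\neq0$, each jet is attained by exactly one of them. Explicitly, let $G\in\PP_L^\circ$, put $F=G/(x[0]x[n])$, and let $f$ be the first-order Taylor polynomial of $F$ at $z$. Then $p=G-x[0]x[n]f$ has zero jet at $z$, and
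\begin{equation}\label{eq:correct}
\nabla^2p(z)=z[0]z[n]\,\nabla^2F(z).
\end{equation}

\subsection{The base cases}

\paragraph{Part (a) for $K=1$ and $L\geq2$.}
Take $x_1=(1,\ldots,1,-1)$, which is regular by the second observation. Its entries sum to $S=L-2$. Let $G=A^3_{0,0}-3A^1=\sum_i(x[i]^3-3x[i])$. At $x_1$, this polynomial has value $-2S$, gradient zero, and Hessian $6\operatorname{diag}(x_1)$. The matrix~\eqref{eq:correct} is therefore block diagonal. It is $6I$ on the interior entries, and on the two end entries it is
\[
\begin{pmatrix}6&0\\0&-6\end{pmatrix}-2S\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.
\]
This block has determinant $12(S^2-3)$, which is nonzero because $S$ is an integer. So $x_1$ is rigid.

\paragraph{Part (a) for $K=2$ and $L=3$.}
Write $x=(a,b,c)$, and take $x_1=(1,1,1)$ and $x_2=(0,1,0)$. The jets of $A^1$, $A^3_{0,0}$, $A^3_{0,1}$ and $A^3_{1,1}$ at $x_2$ are
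\[
(1;1,1,1),\qquad(1;0,3,0),\qquad(0;0,0,1),\qquad(0;1,0,0),
\]
which are independent. The polynomials $acf$, with $f$ affine, adjust the jet at $x_1$ freely without changing the jet at $x_2$. So the pair is regular. The polynomial
\[
G=A^3_{0,1}+A^3_{1,1}-A^2_1=b(a^2+c^2)+b(b-1)(a+c)
\]
has zero jet at $x_2$. Its correction $p$ at $z=x_1$ thus lies in $\ZZ$. Here $F=b(a/c+c/a)+b(b-1)(1/a+1/c)$, and~\eqref{eq:correct} gives
\[
\nabla^2p(x_1)=\begin{pmatrix}2&-1&-2\\-1&4&-1\\-2&-1&2\end{pmatrix}.
\]
The determinant is $-8$, so the pair is rigid.

\paragraph{Part (b) for $K=L=2$.}
Take $x_1=(1,0)$ and $x_2=(1,1)$. Since $\dim\PP_2=6$, it suffices to show that $\ZZ=0$. An element of $\PP_2$ has the form $g(a)+g(b)+abf(a,b)$, where $f$ is affine, $\deg g\leq3$ and $g(0)=0$. A zero jet at $x_1$ means that $g(t)=\lambda t(t-1)^2$ and $f(1,0)=-\lambda$ for some $\lambda$. Then $g(a)+g(b)$ has zero jet at $x_2$. A zero jet of the whole polynomial at $x_2$ therefore forces $f=0$, and hence $\lambda=0$. By symmetry, $x_1=(0,1)$ works too.

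\subsection{The induction step}

Let $\QQ_L$ stand for $\PP_L^\circ$ in part (a) and for $\PP_L$ in part (b). We assume the claim for $(K,L)$, with $L\geq2$, and prove it for $(K+1,L+2)$. Every pair in the proposition is reached from a base case in this way.

\paragraph{Choice of the signals.}
We choose $u_1,\ldots,u_K\in\R^L$ with the following properties.
\begin{enumerate}
\item[(i)] The tuple is rigid in part (a) and regular in part (b), and $u_k[0]u_k[n]\neq0$ for all $k$.
\item[(ii)] The $2K$ points $(u_k,0)$ and $(0,u_k)$ of $\R^{L+1}$ are affinely independent.
\item[(iii)] In part (a), these points are zeros of an affine function $h_*(z)=\sum_{j=0}^L\lambda_jz[j]+\text{const}$ with $\lambda_0\lambda_2\neq\lambda_1^2$.
\end{enumerate}
Property (i) is generic by the induction hypothesis. It is thus enough to find a nonempty open set on which the others hold.

In part (a), take $u_k=e_{2k-2}/k$. The points in (ii) are nonzero multiples of distinct basis vectors. They are zeros of $h_*(z)=\sum_j(\lfloor j/2\rfloor+1)z[j]-1$, for which $(\lambda_0,\lambda_1,\lambda_2)=(1,1,2)$. Affine independence survives small perturbations of the $u_k$, and it lets us perturb $h_*$ continuously so that it still vanishes at the $2K$ points.

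In part (b), take $u_k=e_{2k-2}$ for $k<K$ and $u_K=2e_{L-1}$. The points are $e_0,\ldots,e_{L-1},2e_{L-1},2e_L$. They are affinely independent, and they remain so under small perturbations.

Now write vectors of length $L+2$ as $(a,u,b)$ with $u\in\R^L$, and set
\[
x_k=(0,u_k,0)\quad(k\leq K),\qquad x_{K+1}=(1,\ldots,1).
\]

\paragraph{Regularity.}
Split $\QQ_{L+2}=\mathcal A\oplus\mathcal B\oplus\mathcal C$ according to the lag. The space $\mathcal A$ is spanned by $A^1$ and the coordinates of lag at most $L-1$. Setting $a=b=0$ maps it onto $\QQ_L$. The space $\mathcal B$, of lag $L$, consists of the polynomials
\[
B_h=a\,u[n]\,h(a,u)+u[0]\,b\,h(u,b),\qquad h\text{ affine on }\R^{L+1}.
\]
The space $\mathcal C$, of lag $L+1$, consists of the polynomials $ab\,f(a,u,b)$ with $f$ affine. We attain prescribed jets in three stages, none of which disturbs the earlier ones.
\begin{enumerate}
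\item By (i), an element of $\mathcal A$ attains the prescribed values and $u$-derivatives at $x_1,\ldots,x_K$.
\item Each $B_h$ vanishes on the subspace $a=b=0$, and on that subspace
\begin{equation}\label{eq:ab}
\partial_aB_h=u[n]\,h(0,u),\qquad \partial_bB_h=u[0]\,h(u,0).
\end{equation}
By (i) and (ii), adding a suitable $B_h$ gives the prescribed $a$- and $b$-derivatives at $x_1,\ldots,x_K$.
\item Elements of $\mathcal C$ have zero jet wherever $a=b=0$. Adding one of them gives the prescribed jet at $x_{K+1}$.
\end{enumerate}
So the new tuple is regular. Both ends of $x_1$ are zero, so part (b) is proved.

\paragraph{Rigidity.}
In part (a), let $v=(v_a,v_u,v_b)$ satisfy $\nabla^2p(x_1)v=0$ for all $p$ in the space $\ZZ$ of the new tuple. By (iii) and~\eqref{eq:ab}, $B_{h_*}$ has zero jet at $x_1,\ldots,x_K$. Adding an element of $\mathcal C$ gives some $p\in\ZZ$. On the subspace $a=b=0$, this $p$ vanishes, and its $a$- and $b$-derivatives are given by~\eqref{eq:ab} with $h=h_*$. Differentiate these with respect to $u$, and use $h_*(0,u_1)=h_*(u_1,0)=0$. The $u$-component of $\nabla^2p(x_1)v=0$ becomes
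\[
v_a\,u_1[n]\,(\lambda_1,\ldots,\lambda_L)+v_b\,u_1[0]\,(\lambda_0,\ldots,\lambda_{L-1})=0.
\]
The two vectors are independent because $\lambda_0\lambda_2\neq\lambda_1^2$. Hence $v_a=v_b=0$.

Next let $q\in\QQ_L$ have zero jet at $u_1,\ldots,u_K$. Lift it to $\mathcal A$ and apply stages 2 and 3. This produces $p\in\ZZ$ with $p(0,u,0)=q(u)$. The $u$-component of $\nabla^2p(x_1)v=0$ now reads $\nabla^2q(u_1)v_u=0$. This holds for every such $q$, so $v_u=0$ by (i). The new tuple is rigid. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the following standard facts about semialgebraic sets and maps~\cite{bcr,vdd}.
\begin{itemize}
\item Sets defined by polynomial equations, inequalities and quantifiers are semialgebraic. A discrete semialgebraic set is finite.
\item A semialgebraic map does not increase dimension, and it preserves dimension if its fibers are finite.
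\item A semialgebraic subset of $\R^P$ of dimension $P$ contains a ball. One of smaller dimension lies in the zero set of a nonzero polynomial.
\item A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a ball is $C^1$ on some smaller ball.
\end{itemize}
Let $\mathcal S\subset\R^P$ be the semialgebraic set of all $\theta$ for which $\Psi(\theta')=\Psi(\theta)$ has a solution $\theta'$ that is not a relabeling of $\theta$. The main task is to show that $\dim\mathcal S<P$.

\subsection{Good parameters}

Let $W(\theta)$ be the span of the $P$ vectors $\phi(x_k)$, $\partial_i\phi(x_k)$ and $\nu=\nu(\eta m^1)$. Call $\theta$ \emph{good} if
\begin{enumerate}
\item[(G1)] these $P$ vectors are independent;
\item[(G2)] for each $k$, the only $v\in\R^L$ with $d^2\phi(x_k)(v,e_i)\in W(\theta)$ for all $i$ is $v=0$;
\item[(G3)] $m^1$ and all the numbers $\beta_k$, $A^1(x_k)$ and $x_k[0]x_k[n]$ are nonzero.
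\end{enumerate}
For a fixed $k$, (G1) and (G2) together say that a map of the form~\eqref{eq:rank} is injective, with $x_k$ in place of $x_1$ and $\nu$ in place of $\nu(0)$. Its matrix is polynomial in $\theta$. At $\beta=0$ we have $\nu=\nu(0)$, so Proposition~\ref{prop:rigid}(a), after relabeling, supplies a point where it is injective. Thus the set $U$ of good parameters is a finite intersection of nonempty Zariski open sets. Its complement $U^c$ has dimension less than $P$.

Let $z^1$ denote the first coordinate of $z\in\R^M$, and let $H=\{z:z^1=0\}$. Differentiating~\eqref{eq:Psi} gives
\[
d\Psi(\theta)\dot\theta=R(\dot m+\dot\tau\nu),\qquad Rz=z+\eta\tau z^1(0,0,\Delta).
\]
The map $R$ is invertible, preserves $z^1$, and is the identity on $H$. So at a good parameter, $d\Psi(\theta)$ is injective and
\begin{equation}\label{eq:tangent}
\range d\Psi(\theta)\cap H=W(\theta)\cap H.
\end{equation}
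In particular, $\Psi|_U$ has finite fibers. It follows that $U\cap\Psi^{-1}(\Psi(U^c))$ has dimension less than $P$.

Suppose, for a contradiction, that $\dim\mathcal S=P$. Remove $U^c$ and the set just described from $\mathcal S$, and select a competitor at each remaining point. We obtain an open ball $O\subset U$ and a $C^1$ map $\theta\mapsto\theta'$ from $O$ to $U$, such that $\Psi(\theta')=\Psi(\theta)$ and $\theta'$ is never a relabeling of $\theta$. The two parameters share $m^1$, and hence $\nu$. By the chain rule, the range of $d\Psi(\theta)$ is contained in that of $d\Psi(\theta')$. Both have dimension $P$, so they are equal, and~\eqref{eq:tangent} gives
\begin{equation}\label{eq:same}
W(\theta)\cap H=W(\theta')\cap H\qquad(\theta\in O).
\end{equation}

\subsection{Varying the densities}

Fix $\theta_0\in O$. Let $\Lambda$ be the convex set of all $\theta\in O$ with the same signals, the same $\tau$ and the same $m^1$ as $\theta_0$. On $\Lambda$, the vector $\nu$ and the space $W(\theta)$ are constant. We claim that the competing signals $x_k'$ are constant too.

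Put $\psi=\phi/A^1$. Its first coordinate is $1$, so its derivatives lie in $H$. By~\eqref{eq:same},
\[
\partial_i\psi(x_k')\in W(\theta')\cap H=W(\theta_0)\cap H\qquad(\theta\in\Lambda).
\]
Differentiate along any direction in $\Lambda$, and let $v$ be the derivative of $x_k'$. The space on the right is fixed, so
\[
d^2\psi(x_k')(v,e_i)\in W(\theta_0)\cap H\subset W(\theta').
\]
By the product rule applied to $\phi=A^1\psi$, the vector $d^2\phi(x_k')(v,e_i)$ also lies in $W(\theta')$, for every $i$. Since $\theta'$ is good, (G2) gives $v=0$. This proves the claim.

The equation $\Psi(\theta)=\Psi(\theta')$ now places $\sum_k\beta_k\phi(x_k)$ in the fixed space spanned by $\phi(x_1'),\ldots,\phi(x_K')$ and $\nu$, for all $\theta\in\Lambda$. The vector $\beta$ ranges over a nonempty relatively open subset of the affine hyperplane $\sum_k\beta_kA^1(x_k)=m^1$. As $m^1\neq0$, this subset spans $\R^K$. So each $\phi(x_k)$ lies in that fixed space. Comparing dimensions with (G1), we conclude that
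\begin{equation}\label{eq:spans}
\spn\{\phi(x_1),\ldots,\phi(x_K),\nu\}=\spn\{\phi(x_1'),\ldots,\phi(x_K'),\nu\}.
\end{equation}
Since $\theta_0$ was arbitrary, this holds throughout $O$.

\subsection{Varying the signals}

By~\eqref{eq:spans} and (G1), there are $C^1$ functions $b_{jk}$ and $c_j$ on $O$ with
\begin{equation}\label{eq:expand}
\phi(x_j')=\sum_{k=1}^Kb_{jk}\phi(x_k)+c_j\nu .
\end{equation}
Fix a point of $O$ and an index $j$. Choose $\dot x_1,\ldots,\dot x_K\in\R^L$ arbitrarily, and then choose $\dot\beta$ so that $\dot m^1=0$. This is possible because $A^1(x_1)\neq0$, and it gives $\dot\nu=0$. Differentiating~\eqref{eq:expand} in this direction, we get
\[
d\phi(x_j')\dot x_j'\equiv\sum_{k=1}^Kb_{jk}\,d\phi(x_k)\dot x_k
\]
modulo the space~\eqref{eq:spans}. By (G1), the right-hand sides fill a subspace of the quotient of dimension $L\cdot\#\{k:b_{jk}\neq0\}$. The left-hand sides lie in a subspace of dimension at most $L$. So $b_{jk}\neq0$ for at most one $k$. There is such a $k$, because $A^1(x_j')\neq0$ and $\nu\in H$.

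Thus $\phi(x_j')=b_{jk}\phi(x_k)+c_j\nu$, and Lemma~\ref{lem:one} gives $x_j'=x_k$. The $x_j'$ are distinct by (G1), so they are a permutation of the $x_k$. The vectors $\phi(x_1),\ldots,\phi(x_K),\nu$ are independent, so the corresponding densities and the noise levels agree as well. Hence $\theta'$ is a relabeling of $\theta$. This contradiction shows that $\dim\mathcal S<P$.

Finally, adding the same constant to $\tau$ and $\tau'$ preserves the equation $\Psi(\theta)=\Psi(\theta')$. Therefore $\mathcal S=\mathcal S_0\times\R$, where $\mathcal S_0\subset\R^{P-1}$ has dimension less than $P-1$. For signals and densities outside $\mathcal S_0$, uniqueness holds at every noise level. \qed

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

If $\sigma$ is known, the data are equivalent to $m$, which depends on $K(L+1)$ variables. If $\sigma$ is unknown, the data depend on $K(L+1)+1$ variables.

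(a) In both cases there are more than $M$ variables. The differential of the data map has its maximal rank, which is at most $M$, on a nonempty Zariski open set. By the constant rank theorem, the fiber through any point of that set is locally a manifold of positive dimension.

(b) Now $m$ maps $\R^M$ to $\R^M$. Its differential is invertible exactly when the tuple of signals is regular for $\PP_L$ and no density is zero. By Proposition~\ref{prop:rigid}(b), this holds generically. As in Appendix~\ref{app:main}, the fiber through a generic point then contains no critical point. It is therefore discrete, and so finite.

For $u\in\R^{L-1}$, consider the two tuples
\[
\big((u,0),x_2,\ldots,x_K\big)\qquad\text{and}\qquad\big((0,u),x_2,\ldots,x_K\big).
\]
By Proposition~\ref{prop:rigid}(b), each is regular for generic $(u,x_2,\ldots,x_K)$. Choose a point with $u\neq0$ at which both are regular, and give the two tuples the same small positive densities. The resulting parameters have the same $m$. They are not relabelings of each other, since $(u,0)\neq(0,u)$. Take neighborhoods of the two that are so small that no point of one is a relabeling of a point of the other. By the inverse function theorem, their images contain a common open set. Its preimage in the first neighborhood is the required open set. \qed

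\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\subsection{Genericity conditions}

For $0\leq a\leq D+1$, define the shorter window $w_a'(x)=(x[a+1],\ldots,x[a+T-1])$. We require the following.
\begin{enumerate}
\item[(C1)] The $K(D+2)$ vectors $w_a'(x_k)$ are independent.
\item[(C2)] The following square matrix is invertible. Its rows are indexed by $(a,c)$ with $0\leq a\leq c\leq D$, and its columns by $(k,b)$ with $0\leq b\leq D$. The entry is $x_k[b-a]x_k[n-c+b]$ if $a\leq b\leq c$, and zero otherwise.
\item[(C3)] The $K\times K$ matrix $(x_k[i])$, $0\leq i<K$, is invertible. The entries $x_k[1]$, $x_k[n-1]$ and $x_k[n]$ are nonzero, and the ratios $x_k[n-1]/x_k[n]$ are distinct.
\item[(C4)] The $K$ vectors $(A^2_\ell(x_k))_{\ell=1}^n$ are independent.
\end{enumerate}
Each condition is Zariski open, so it is enough to satisfy them one at a time. This is clear for (C3). For (C4), take $x_k=e_0+e_k$.

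For (C1), the hypothesis on $L$ gives $T-1=L-2K-1\geq2K^2=K(D+2)$. Take $x_k=e_{k(D+2)}$. Then $w_a'(x_k)$ has a single nonzero entry, in position $k(D+2)-a$ when counted from one. These positions are distinct.

For (C2), note that $n>2D$, so the first $D+1$ and the last $D+1$ entries of a signal do not overlap. Take
\[
x_K=e_0+e_n,\qquad x_k=e_0+e_k+e_{n-(D+1-k)}+e_n\quad(1\leq k<K).
\]
Let $f_{a,c}$ be the basis vector that corresponds to row $(a,c)$. Column $(K,b)$ equals $f_{b,b}$. For $k<K$, column $(k,b)$ equals
\[
f_{b,b}+f_{b-k,b}\quad\text{if }b\geq k,\qquad
f_{b,b}+f_{b,b+D+1-k}\quad\text{if }b<k.
\]
After subtracting the columns $(K,b)$, signal $k$ supplies every $f_{a,c}$ with $c-a=k$ or $c-a=D+1-k$. As $k$ runs from $1$ to $K-1$, these differences cover $1,\ldots,D$. So the matrix is invertible.

\subsection{Correctness of the steps}

\paragraph{Step 1.} By~\eqref{eq:slices}, (C2) and $\beta_k\neq0$, the space $E$ is spanned by the windows $w_b(x_k)$. They are independent by (C1).

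\paragraph{Step 2.} We show that $V=\spn\{\tilde x_1,\ldots,\tilde x_K\}$. Clearly each $\tilde x_k$ is in $V$. Conversely, let $u\in V$ and write $w_a(u)=\sum_{k,b}C_k[a,b]\,w_b(x_k)$. For $a<D$, deleting the first entry of $w_a(u)$ and deleting the last entry of $w_{a+1}(u)$ give the same vector. Hence
\[
\sum_{k,b}C_k[a,b]\,w'_{b+1}(x_k)=\sum_{k,b}C_k[a+1,b]\,w'_b(x_k).
\]
By (C1), for all $a,b<D$,
\[
C_k[a+1,b+1]=C_k[a,b],\qquad C_k[a+1,0]=0,\qquad C_k[a,D]=0.
\]
So $C_k$ is constant along its diagonals and vanishes off the main one. That is, $C_k=c_kI$. The windows cover all interior indices, so $u=\sum_kc_k\tilde x_k$.

\paragraph{Step 3.} The step is defined because $K\leq D$. By~\eqref{eq:slices}, one solution is
\[
v_{i,j}=\sum_{k=1}^K\beta_k\,x_k[i]\,x_k[n-j]\,\tilde x_k .
\]
It is the only solution in $V$, because the windows $w_i(x_k)$ are independent.

\paragraph{Step 4.} By (C3), the vectors $v_{0,0},\ldots,v_{K-1,0}$ form a basis of $V$. The map that multiplies each $\tilde x_k$ by $x_k[n-1]/x_k[n]$ sends $v_{i,0}$ to $v_{i,1}$, so it is the map being diagonalized. Its eigenvalues are distinct. Up to order, we obtain
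\[
\rho_k=\frac{x_k[n-1]}{x_k[n]},\qquad u_k=\frac{\tilde x_k}{x_k[1]},\qquad
\xi_{ik}=\beta_k\,x_k[i]\,x_k[n]\,x_k[1].
\]
Consequently $z_k=x_k/x_k[1]$ and $\xi_{1k}/z_k[n]=\beta_kx_k[1]^3$.

\paragraph{Step 5.} By (C4), the linear system has the unique solution $\alpha_k=\beta_kx_k[1]^2$. The returned signals and densities are therefore the true ones. Also $\sum_k\alpha_kA^2_0(z_k)=m^2_0$, so $\sigma^2$ is correct.

\medskip
Apart from the eigendecomposition, the steps consist of Gaussian elimination and elementary arithmetic on arrays of size polynomial in $L$. \qed

\end{document}
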